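# Fastest Distributed Consensus on Bipartite and Tripartite Planar Sensor Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—We optimize the Fastest Distributed Consensus (FDC) problem over both weights and topology for networks whose links do not cross. For $N$ nodes and real symmetric weights, the largest spectral gap is asymptotically $8/N$ among bipartite planar networks and $16\pi/(3\sqrt3\,N)$ among tripartite ones. Both values are upper bounds for every $N\ge4$, and star-mesh hybrid networks attain them asymptotically. The tripartite optimum comes from the triangular mesh, but an explicit 4-partite mesh is strictly faster. For unrestricted planar networks we place the constant between $9.79$ and $10.89$. For bipartite networks with positive link weights we solve the asymptotic problem on every closed surface, in terms of the maximal first Laplace eigenvalue of that surface.

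## I. INTRODUCTION

The nodes of a sensor network can find the average of their measurements by repeatedly replacing each value with a weighted combination of neighboring values. Choosing the weights for the quickest convergence is the FDC problem of Xiao and Boyd [1]. A designer must also choose the topology.

Jafarizadeh and Jamalipour [2] solved the FDC problem for stars whose centers form a complete K-partite core. In their networks the rate improves with the number of sets and does not depend on the number of stars per set, when there are at least two. Such a core needs many crossing links as it grows. It is therefore natural to ask whether star-mesh hybrids are the right architecture when links may not cross, and whether the number of sets still matters.

Topology design with a limited number of links is studied in [3] and [4], the latter using pendant stars. For planar networks, the bound of Spielman and Teng [5] and its weighted forms [6], [7] limit the gap to $16/N$ when the link weights are nonnegative. They do not identify the optimum, and they do not cover the negative weights that FDC permits. For other surfaces, [8] bounds graph eigenvalues up to an unspecified constant.

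In this work we find the exact asymptotic optimum over all bipartite and all tripartite planar networks, and show that star-mesh hybrids attain it. We prove that a fourth set gives a further gain. With positive link weights, we extend the bipartite solution to all closed surfaces and all eigenvalues.

Our method starts from the dual constraints (7) of [2], which require two test vectors to have equal differences, up to sign, across every link. We construct vector-valued pairs of this kind for every planar network from a hyperbolic polyhedron whose dihedral angle is set by the number of sets. Several ingredients are borrowed. Möbius centering comes from [9], [5], simplex colorings from [10], and triangle-by-triangle density estimates from [11]. Our angle variation formula is a case of those in [12]. Surfaces were built from graphs to compare spectra in [8], [13].

Section II collects background and Section III states the results. Section IV proves them, Section V evaluates the constants, and Section VI concludes.

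## II. PRELIMINARIES

This section fixes notation and states the known results we use.

### A. Distributed Consensus

A network is a simple graph with $N$ nodes. A weight matrix $W$ is real and symmetric, satisfies $W\mathbf 1=\mathbf 1$, and has nonzero off-diagonal entries $w_{ij}$ only on links. Its Second Largest Eigenvalue Modulus (*SLEM*) is $s=\|W-\mathbf 1\mathbf 1^T/N\|$, and its *gap* is $\gamma=1-s$. The Laplacian $L=I-W$ has quadratic form $\sum_{\{i,j\}}w_{ij}(x_i-x_j)^2$. If its eigenvalues are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{\max}$, then

$$\gamma\le\frac{2\lambda_1}{\lambda_1+\lambda_{\max}},\tag{1}$$

with equality after rescaling the link weights.

A network is *K-partite* if its nodes can be divided into $K$ sets with no link inside a set. Every planar network is 4-partite [14]. A *star-mesh hybrid* is a connected core with leaves attached to its nodes.

### B. Circle Packings and Hyperbolic Polyhedra

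Let $\langle\cdot,\cdot\rangle$ be the Lorentz form of $\mathbb R^{d,1}$, with time as the last coordinate. Hyperbolic space $\mathbb H^d$ is the upper sheet of $\langle x,x\rangle=-1$, and its origin is $(0,1)$.

*Koebe's theorem [15]:* The nodes of a planar graph can be represented by caps of the unit sphere with disjoint interiors, so that linked nodes have tangent caps.

*Andreev's theorem ([16, Theorem 1.4], special case):* Let $T$ be a triangulation of the sphere with more than four nodes and no separating triangle, and let $0<\eta<1/2$. There is a compact polyhedron

$$P=\{x\in\mathbb H^3:\langle n_i,x\rangle\le0\text{ for all }i\},\qquad\langle n_i,n_i\rangle=1,$$

combinatorially dual to $T$, with $\langle n_i,n_j\rangle=-\eta$ for adjacent faces.

Since its dihedral angles are acute, this polyhedron has $\langle n_i,n_j\rangle\le0$ for all $i\ne j$ [17].

### C. Eigenvalues of Surfaces

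For a closed connected surface $\Sigma$, let $\Lambda_k(\Sigma)$ be the supremum of the $k$-th positive Laplace eigenvalue over Riemannian metrics of area one. By approximation, the supremum is the same over polyhedral metrics, and over measurable metrics uniformly comparable to a smooth one.

The value of $\Lambda_1$ is $8\pi$ for the sphere [9], $12\pi$ for the projective plane [18], $8\pi^2/\sqrt3$ for the torus [19], and $16\pi$ for the orientable surface of genus two [20]. For the sphere, $\Lambda_k=8\pi k$ [21].

## III. MAIN RESULTS

Let $\gamma_K(N)$ be the largest gap over all K-partite planar networks with $N$ nodes and all weight matrices. There is no restriction on the degrees or on the signs of the weights. Thus $\gamma_4(N)$ is the optimum over all planar networks.

*Theorem 1 (Planar networks):* For every $N\ge4$,

$$\gamma_2(N)\le\frac8N,\qquad\gamma_3(N)\le\frac{16\pi}{3\sqrt3\,N},\qquad\gamma_4(N)\le\frac{2\sqrt3\,\pi}{N}.\tag{2}$$

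As $N\to\infty$,

$$N\gamma_2(N)\to8,\qquad N\gamma_3(N)\to\frac{16\pi}{3\sqrt3}=9.673\ldots,\qquad\liminf N\gamma_4(N)>9.79.\tag{3}$$

*Theorem 2 (Networks on surfaces):* Let a connected K-partite network with positive link weights be embedded in $\Sigma$. For $1\le k<N$,

$$\frac{\lambda_k}{\lambda_k+\lambda_{\max}}\le\frac{K-1}{K}\cdot\frac{\Lambda_k(\Sigma)}{\pi N}.\tag{4}$$

For $K=2$ this is asymptotically sharp for every fixed $\Sigma$ and $k$. In particular, the best gap of bipartite networks on $\Sigma$ with positive link weights is $(1+o(1))\Lambda_1(\Sigma)/(\pi N)$.

*Theorem 3 (Star-mesh hybrids):* Put $\tau_2=1/(2\pi)$, $\tau_3=1/(3\sqrt3)$ and $\tau_4=0.1948$. Fix $\Sigma$, $k\ge1$ and $K\in\{2,3,4\}$. For all large $N$ there is a K-partite star-mesh hybrid embedded in $\Sigma$, with $N$ nodes, $N+o(N)$ links and positive link weights, such that

$$\frac{\lambda_k}{\lambda_{\max}}\ge\frac{\tau_K\Lambda_k(\Sigma)-o(1)}{N}.$$

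The bipartite core follows a nearly space-filling packing of discs. The tripartite core is made of patches of triangular mesh. The 4-partite core follows a tiling by pentagons and octagons.

## IV. PROOF OF THE MAIN RESULTS

Subsections A to C prove (2), subsection D proves (4), and subsections E and F prove Theorem 3. The remaining statements then follow from (1) and the value $\Lambda_1=8\pi$ for the sphere.

### A. Dual Certificates

*Lemma 1:* Suppose Euclidean vectors $p_i,q_i$ satisfy $\sum p_i=0$, $|p_i|^2+|q_i|^2=1$ at every node, and $|p_i-p_j|=|q_i-q_j|$ on every link. Then every weight matrix has $N\gamma\le2\sum|q_i|^2$.

*Proof:* We have $L\preceq(2-\gamma)I$, and $L\succeq\gamma I$ on $\mathbf 1^\perp$. Applying these to each coordinate gives

$$\gamma\sum|p_i|^2\le\sum w_{ij}|p_i-p_j|^2=\sum w_{ij}|q_i-q_j|^2\le(2-\gamma)\sum|q_i|^2.$$

Add $\gamma\sum|q_i|^2$ to both ends. ∎

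The signs of the weights play no role, because the lengths are exactly equal.

*Lemma 2:* Let the network be K-partite and let $0<\eta\le1/(K-1)$. Suppose nonzero vectors $n_i\in\mathbb R^{d,1}$ satisfy $\varepsilon_i:=\langle n_i,n_i\rangle\in\{0,1\}$, and $\langle n_i,n_j\rangle=-\eta\varepsilon_i\varepsilon_j$ on every link. On $\mathbb H^d$ define

$$\Psi(x)=\sum_i\log\big(\varepsilon_i+\langle n_i,x\rangle^2\big),\qquad S(x)=\sum_i\frac{\varepsilon_i}{1+\langle n_i,x\rangle^2}.$$

If $\Psi$ has a minimum at $x$, then $N\gamma\le2S(x)$.

*Proof:* Write $n_i=n_i'+b_ix$, with $n_i'$ in the Euclidean space $x^\perp$. Then $D_i:=|n_i'|^2=\varepsilon_i+b_i^2>0$.

Since $\eta\le1/(K-1)$, there are $K$ unit vectors with mutual inner products $-\eta$. Assign one to each set, and let $\chi_i$ be the vector of the set containing $i$. Put

$$z_i=\varepsilon_i/D_i,\qquad p_i=b_in_i'/D_i,\qquad q_i=z_i\,(1,\;b_i\chi_i).$$

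The gradient of $\Psi$ at $x$ is $-2\sum p_i$, so $\sum p_i=0$. Also $|p_i|^2=1-z_i$, $|q_i|^2=z_i$ and $\sum z_i=S(x)$. On a link, $n_i'\cdot n_j'=b_ib_j-\eta\varepsilon_i\varepsilon_j$, which gives

$$|p_i-p_j|^2=z_i+z_j-2z_iz_j+2\eta b_ib_jz_iz_j=|q_i-q_j|^2.$$

Now apply Lemma 1. ∎

To show that a minimum exists we use the following observation. Let $x$ leave every compact set, let $X$ be its time coordinate, and pass to a subsequence on which $x/X$ tends to a null vector $\xi$. The $i$-th term of $\Psi$ is $2\log X+O(1)$ unless $\langle n_i,\xi\rangle=0$. In that exceptional case there are two possibilities:

- If $\varepsilon_i=1$, the term is nonnegative.
- If $\varepsilon_i=0$, then $n_i$ is parallel to $\xi$. The term is at least $-2\log X-O(1)$, because $X-\sqrt{X^2-1}\ge1/(2X)$.

### B. An Inequality for Spherical Triangles

*Lemma 3:* Let $0<\eta<1/2$ and $C=2\pi/(\sqrt3(1+\eta))$. Let $r_1,r_2,r_3\in(0,1)$ and $c_i=\sqrt{1-r_i^2}$. Suppose unit vectors $u_1,u_2,u_3$ satisfy

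$$u_i\cdot u_j=c_ic_j-\eta r_ir_j\qquad(i\ne j).\tag{5}$$

Then the angles $\theta_i$ and the area $A$ of their spherical triangle satisfy

$$\sum\theta_ir_i^2\le CA.\tag{6}$$

*Proof:* Let $\Gamma$ be the $3\times3$ matrix with diagonal entries $r_i^2$ and off-diagonal entries $-\eta r_ir_j$. Since $\eta<1/2$, it is positive definite and its inverse has positive entries.

*First stage: the Euclidean triangle.* Take vectors $z_1,z_2,z_3$ with Gram matrix $\Gamma$. We prove (6) for the Euclidean triangle with these vertices.

Let $v$ be the point of its plane nearest to the origin. Its barycentric coordinates are proportional to $\Gamma^{-1}\mathbf 1$, so it lies inside the triangle. Put $\kappa=|v|$ and $R_i=|z_i-v|$, so that $r_i^2=R_i^2+\kappa^2$.

Consider the subtriangle $vz_iz_j$, with angles $\alpha$ at $z_i$ and $\beta$ at $z_j$. Put $\psi=\alpha+\beta$ and $\Pi=R_iR_j$. The three values of $\psi$ add up to $\pi$. From $z_i\cdot z_j=-\eta r_ir_j$ we get $\Pi\cos\psi=\kappa^2+\eta r_ir_j$. Since $r_ir_j\ge\Pi+\kappa^2$,

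$$\Pi(\cos\psi-\eta)\ge(1+\eta)\kappa^2.\tag{7}$$

In particular $\psi<\Phi:=\arccos\eta$.

The sine rule and the monotonicity of $x/\sin x$ give $(R_i-R_j)(\alpha R_i-\beta R_j)\le0$, that is, $\alpha R_i^2+\beta R_j^2\le\psi\Pi$. The contribution $E$ of this subtriangle to $\sum\theta_ir_i^2-CA$ therefore satisfies

$$E\le\psi\kappa^2+\Pi\Big(\psi-\frac C2\sin\psi\Big).$$

The function $g(\psi)=\psi\cot(\psi/2)$ is decreasing and concave on $(0,\pi)$, with $g(\pi/3)=\pi/\sqrt3$. As $\Phi>\pi/3$,

$$\frac{\psi}{\sin\psi}\le\frac{\Phi}{\sin\Phi}=\frac{g(\Phi)}{1+\eta}\le\frac C2.$$

So the coefficient of $\Pi$ is nonpositive, and (7) gives

$$E\le\kappa^2m(\psi)\big(g(\psi)-g(\pi/3)\big),\qquad m(\psi)=\frac{\sin\psi}{\cos\psi-\eta}.$$

The function $m$ is positive and increasing on $(0,\Phi)$. Together with the concavity of $g$, this yields

$$E\le\kappa^2\,m(\pi/3)\,|g'(\pi/3)|\,(\pi/3-\psi).$$

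The three right-hand sides add up to zero, which proves the Euclidean case.

*Second stage: passing to the sphere.* Replace every $r_i$ by $e^tr_i$, with $t\le0$, and let the $c_i$ and the triangle vary according to (5). The Gram matrix of the $u_i$ is $cc^T+\Gamma$, so the triangle exists and is nondegenerate for every $t$. Dots will denote derivatives in $t$. We claim that

$$\sum\dot\theta_i\,(C-r_i^2)\ge2CA.\tag{8}$$

Given (8), the function $F=CA-\sum\theta_ir_i^2$ satisfies $\dot F\ge2F$, since $A=\sum\theta_i-\pi$. Hence $e^{-2t}F$ is nondecreasing. Its limit as $t\to-\infty$ is nonnegative by the first stage, and (6) follows.

To prove (8), let $v$ now be the unit vector along $\sum(\Gamma^{-1}c)_iu_i$. It lies inside the triangle. Its spherical distance $R_i$ from $u_i$ satisfies

$$\cos R_i=c_i\sqrt{1+1/(c^T\Gamma^{-1}c)}.$$

Fix a side $u_iu_j$ of length $d$. Drop a perpendicular of length $h$ from $v$, dividing the side into signed lengths $a_i$ and $a_j$. Since $\cos R_i=\cos h\cos a_i$, there is $\omega\in(0,1)$ with $c_i=\omega\cos a_i$ and $c_j=\omega\cos a_j$. Therefore

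$$\tan a_i=\frac{c_j/c_i-\cos d}{\sin d}>0,$$

and $a_i,a_j\in(0,\pi/2)$. Differentiating (5) gives $\dot d=\tan a_i+\tan a_j$.

The three sides change at these same rates if each $u_i$ moves directly away from $v$ with speed $\tan R_i$. The component of that velocity along the outward normal of our side is $\tan h/\cos a_i$. So the side turns outward at $u_i$ at the rate

$$\frac{\tan h}{\sin d}\Big(\frac1{\cos a_j}-\frac{\cos d}{\cos a_i}\Big)=\frac{\tan h\,\sin a_j}{\cos a_i\cos a_j}.$$

The derivative $\dot\theta_i$ is the sum of these rates over the two sides at $u_i$. Using $r_i^2=1-\omega^2+\omega^2\sin^2a_i$, our side contributes to the left of (8) the amount

$$(C-M)\tan h\,\frac{\sin a_i+\sin a_j}{\cos a_i\cos a_j},\qquad M=1-\omega^2+\omega^2\sin a_i\sin a_j.\tag{9}$$

The Cauchy–Schwarz inequality gives $M\le r_ir_j$ and $c_ic_j+r_ir_j\le1$. With (5), these imply $M\le(1-\cos d)/(1+\eta)$, and so $M/C\le(1-\cos d)/3$.

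Put $y_i=\tan(a_i/2)$, $T=y_iy_j<1$ and $Y=(y_i+y_j)^2\ge4T$. Then

$$\frac{\sin a_i+\sin a_j}{\cos a_i\cos a_j}=\frac{2(y_i+y_j)(1+T)}{(1+T)^2-Y},\qquad1-\cos d\le\frac{2Y}{(1+T)^2}.$$

Consequently

$$\Big(1-\frac MC\Big)(1+T)-\big((1+T)^2-Y\big)\ge\frac{Y(1+3T)}{3(1+T)}-T(1+T)\ge\frac{T(1+6T-3T^2)}{3(1+T)}>0.$$

Hence (9) is at least $2C(y_i+y_j)\tan h$.

A right spherical triangle with legs $h$ and $a_i$ has area $2\arctan(y_i\tan(h/2))\le y_i\tan h$. So (9) is at least $2C$ times the area of $vu_iu_j$. Summing over the three sides proves (8). ∎

### C. Upper Bounds for Planar Networks

*The case $K=2$.* Take Koebe caps with centers $u_i$ and angular radii $\rho_i$, and set $n_i=(u_i,\cos\rho_i)/\sin\rho_i$. These vectors satisfy the hypotheses of Lemma 2 with $\eta=1$.

No point lies on three of the boundary circles, so $\Psi$ tends to infinity at the boundary of $\mathbb H^3$ and has a minimum. Move the minimum to the origin by an isometry. The transformed caps still have disjoint interiors, so their total area is at most $4\pi$. Thus

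$$S=\sum\sin^2\rho_i\le\sum2(1-\cos\rho_i)\le4,$$

and $N\gamma\le8$.

*The cases $K=3,4$.* Fix $\eta\in(0,1/2)$ with $\eta\le1/(K-1)$. Extend the network to a triangulation $T$ on the same nodes. The added links serve only to construct the vectors $n_i$ and need not respect the partition.

Suppose first that some 3-cycle has equally many nodes on its two sides. Take $(p_i,q_i)=(0,1)$ on the cycle and $(p_i,q_i)=(\pm1,0)$ on the two sides. Lemma 1 gives $N\gamma\le6$.

Otherwise, cut $T$ along all its separating triangles. The pieces are triangulations without separating triangles, and they are arranged in a tree. Direct each edge of the tree toward the side with more nodes, and let $T_0$ be a sink. Every face $f$ of $T_0$ then encloses $N_f<(N-3)/2$ nodes of $T$.

If $T_0$ has four nodes, each $N_f$ is at most half of $\sum N_f=N-4$. So there are unit vectors $p_f$ in the plane with $\sum N_fp_f=0$. Take $(p_i,q_i)=(p_f,0)$ inside $f$ and $(0,1)$ on $T_0$. Lemma 1 gives $N\gamma\le8$.

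In the remaining case, let $P$ be the Andreev polyhedron of $T_0$, and give each node of $T_0$ its normal $n_i$. Enlarge $\mathbb R^{3,1}$ to $\mathbb R^{4,1}$ by an orthogonal unit vector $\zeta$. Give every node inside a face $f$ the null vector $v_f+\zeta$, where $v_f$ is the vertex of $P$ corresponding to $f$. This vector is orthogonal to itself and to the normals of the three corners of $f$. The inner product hypotheses of Lemma 2 therefore hold.

We check that $\Psi$ has a minimum, using the observation after Lemma 2. If $\xi$ is parallel to $v_f+\zeta$, the exceptional nodes are exactly those inside $f$ and its three corners. Then

$$\Psi\ge2(N-3-2N_f)\log X-O(1)\to\infty.$$

For any other $\xi$, all terms are bounded below. At least one of them tends to infinity, because the normals of $P$ span $\mathbb R^{3,1}$.

Next we show that $S\le2C$ throughout $\mathbb H^4$. Write $x=\sqrt{1+a^2}\,x'+a\zeta$ with $x'\in\mathbb H^3$. Then $S(x)\le S(x')$. Let $y$ be the point of $P$ nearest to $x'$. We have $x'=by+\sum b_jn_j$, where $b\ge1$, $b_j\ge0$, and $j$ runs over the faces containing $y$. For every other face,

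$$\langle n_i,x'\rangle\le\langle n_i,y\rangle<0,$$

because $\langle n_i,n_j\rangle\le0$. Thus $S(x')\le S(y)$. By continuity, it suffices to bound $S$ at interior points of $P$.

Move such a point to the origin and write $n_i=(u_i,c_i)/r_i$, with $|u_i|=1$, $c_i,r_i>0$ and $c_i^2+r_i^2=1$. Then $S=\sum r_i^2$, and (5) holds for adjacent faces. In the Klein model, $P$ is a simple Euclidean polytope with outward normals $u_i$. Its normal cones divide the unit sphere into triangles with corners $u_i$, and the angles at each $u_i$ add up to $2\pi$. Summing (6) over these triangles gives $2\pi S\le4\pi C$.

Lemma 2 now yields

$$N\gamma\le4C=\frac{8\pi}{\sqrt3\,(1+\eta)}.$$

This bound exceeds $8$, so it also covers the two earlier cases. Take $\eta=1/3$ for $K=4$, and let $\eta\uparrow1/2$ for $K=3$. This proves (2).

### D. Upper Bound on a Surface

Let $\mu$ be the largest eigenvalue of the form $\sum w_{ij}(x_i+x_j)^2$, with positive Perron vector $\rho$. Take the vectors $\chi_i$ of Lemma 2 with $\eta=1/(K-1)$. On every link,

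$$|\rho_i\chi_i-\rho_j\chi_j|^2\ge\frac K{2(K-1)}(\rho_i+\rho_j)^2.$$

Testing $L$ on the vectors $\rho_i\chi_i$ therefore gives

$$\mu\le\frac{2(K-1)}K\lambda_{\max}.\tag{10}$$

The numbers $a_{ij}=w_{ij}(\rho_i+\rho_j)/(\mu\rho_i)$ satisfy

$$\sum_ja_{ij}=1,\qquad\frac1{a_{ij}}+\frac1{a_{ji}}=\frac\mu{w_{ij}}.\tag{11}$$

Add auxiliary edges, allowing loops and parallel edges, until every face of the embedding is a disc. Fix $\delta\in(0,1)$. Give node $i$ a unit disc and divide its boundary into arcs, one for each incident edge end, in the cyclic order of the embedding. Give the arc of link $\{i,j\}$ length at least $2\pi(1-\delta)a_{ij}$. Glue corresponding arcs at constant speed, as the faces of the dual embedding are glued. The resulting surface is $\Sigma$.

For $f\in H^1(\Sigma)$, let $f_i$ be its mean on the $i$-th circle and $f_{ij}$ its mean on the arc of link $\{i,j\}$. Fourier expansion in each disc gives

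$$V:=\sum_i\frac1{2\pi}\oint_i(f-f_i)^2\le\frac1{2\pi}\int|\nabla f|^2.$$

By (11) and the Cauchy–Schwarz inequality,

$$\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2\le\mu\sum_i\sum_ja_{ij}(f_i-f_{ij})^2\le\frac{\mu V}{1-\delta}.$$

Impose the $k$ linear conditions that $(f_i)$ be orthogonal to the eigenvectors for $\lambda_0,\dots,\lambda_{k-1}$. Then

$$\sum_i\frac1{2\pi}\oint_if^2=V+\sum_if_i^2\le B\int|\nabla f|^2,\qquad B=\frac1{2\pi}\Big(1+\frac\mu{(1-\delta)\lambda_k}\Big).$$

Give each disc the metric $\varrho|dz|^2$, where $\varrho$ is a smooth positive radial density of integral one. This leaves $\int|\nabla f|^2$ unchanged and makes the total area $N$. Along each radius,

$$|f(re^{i\theta})-f(e^{i\theta})|^2\le\log(1/r)\int_0^1|\partial_tf(te^{i\theta})|^2\,t\,dt.$$

So if $\varrho$ is concentrated close enough to the boundary, the functions above satisfy $\|f\|_{L^2}\le(\sqrt B+\delta)\|\nabla f\|_{L^2}$. The min-max principle gives $N(\sqrt B+\delta)^{-2}\le\Lambda_k(\Sigma)$. Letting $\delta\to0$, we obtain

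$$\frac{\lambda_k}{\lambda_k+\mu}\le\frac{\Lambda_k(\Sigma)}{2\pi N}.$$

Together with (10), this proves (4).

### E. Construction of the Cores

Let $M$ be a polyhedral surface of area one, homeomorphic to $\Sigma$, with flat triangular faces. Cut its faces into finitely many convex polygonal cells, of areas $m_i$. Give each segment $e$ shared by two cells a weight $w_e>0$, and let $\nu_e$ be its unit normal. Segments lying on edges of $M$ are called *seams*.

For a function $f$ that is constant on cells, put $Q(f)=\sum w_e(\Delta_ef)^2$, where $\Delta_ef$ is the jump across $e$. Let $\beta_k$ be the $k$-th positive eigenvalue of $Q$ relative to $\int f^2$.

*Lemma 4:* Consider a sequence of such subdivisions. Suppose that $\sum_{\rm seams}|e|^2/w_e\to0$, and that in each face the other segments satisfy

$$\sum_e\frac{|e|}{w_e}\,\nu_e\nu_e^T\,ds|_e\longrightarrow\sigma^{-1}I\,dA\tag{12}$$

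weakly as matrix-valued measures. Then $\liminf\beta_k\ge\sigma\lambda_k(M)$.

*Proof:* Take a sequence of functions $f$ with $\int f^2$ and $Q(f)$ bounded. Divide every face into $\ell^2$ congruent open triangles $U$ similar to it, and let $f_U$ be the mean of $f$ on $U$. The planar Sobolev–Poincaré inequality for functions of bounded variation is scale invariant. It gives

$$\int_U(f-f_U)^2\le C_M\Big(\sum_e|e\cap U|\,|\Delta_ef|\Big)^2\le C_M\Big(\sum_e\frac{|e\cap U|}{|e|}w_e(\Delta_ef)^2\Big)\Big(\sum_e\frac{|e\cap U|\,|e|}{w_e}\Big).$$

By (12), the last factor has limit superior at most $2\,\mathrm{area}(U)/\sigma$. Summing over $U$ shows that the sequence is eventually within $O(1/\ell)$ of a fixed finite-dimensional space. Since $\ell$ is arbitrary, the sequence is precompact in $L^2$.

Pass to a subsequence with limit $f_\infty$. For a smooth vector field $X$ supported away from the vertices of $M$, the divergence theorem and the Cauchy–Schwarz inequality give

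$$\Big(\int f\operatorname{div}X\Big)^2\le Q(f)\sum_e\frac{|e|}{w_e}\int_e(X\cdot\nu_e)^2.$$

The last sum tends to $\sigma^{-1}\int|X|^2$. Points are removable for $H^1$, so $f_\infty\in H^1(M)$ and $\sigma\int|\nabla f_\infty|^2\le\liminf Q(f)$. Apply this to linear combinations of the first $k+1$ orthonormal eigenfunctions of $Q$, and use the min-max principle. ∎

In each of the following cores, every cell carries one node, called a *hub*. Neighboring hubs are joined across their common segment, either directly or through *relays* of degree two. The core is therefore embedded in $M$. Its energy, minimized over the relay values, will be $Q$.

*The bipartite core.* Fix a large integer $m$. Inside the open faces place finitely many disjoint regular $m$-gons, of diameter at most $1/m$, leaving uncovered an area of at most $1/m$. This is possible by Vitali's covering theorem.

Cut the remainder into convex polygons, and cut these by a square grid of side $\delta$. Only $O(1/\delta)$ of the pieces are not full squares. For small enough $\delta<1/m$, the squared perimeters of the pieces thus add up to at most $17/m$.

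Let $P_i$ be the perimeter of cell $i$. For the segment $e$ between cells $i$ and $j$ put $w_e=|e|/(P_i+P_j)$. Cell $i$ then contributes $P_i\,\nu\nu^Tds$ along its boundary to (12). For a regular $m$-gon this contribution has total

$$\tfrac12P_i^2I=2m\tan(\pi/m)\,m_iI.$$

Hence Lemma 4 applies, as $m\to\infty$, with $\sigma=1/(2\pi)$.

Realize $e$ by $m$ parallel relays, each joined to hub $i$ with weight $|e|/(mP_i)$ and to hub $j$ with weight $|e|/(mP_j)$. Their effective conductance is $w_e$. The core is bipartite, each hub has weighted degree $1$, and each relay has weighted degree at most $2/m$. For weighted degrees $d_i$,

$$(x_i-x_j)^2\le(d_i+d_j)\Big(\frac{x_i^2}{d_i}+\frac{x_j^2}{d_j}\Big).$$

Summing over links shows that the core Laplacian has norm at most $1+2/m$. The ratio of $\sigma$ to this bound tends to $\tau_2$.

*Periodic cores.* Take a doubly periodic tiling of the plane by convex polygons, with periodic weights. Suppose the Laplacian of its adjacency graph has norm at most $\lambda^*$. Let $\mathcal A$ be the area of one period. Regard segments as vectors, and put

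$$\mathcal B=\sum_{\text{one period}}ee^T/w_e,\qquad\sigma=\mathcal A/\sqrt{\det\mathcal B}.$$

Invertible linear maps preserve $\sigma$, so we may assume that $\mathcal B$ is a multiple of $I$.

Shrink the tiling by a factor $\delta$ and intersect a copy with each face of $M$, keeping the weights. Then (12) holds as $\delta\to0$. There are $O(1/\delta)$ seams, each of length $O(\delta)$, and $O(1)$ of them per cell. Give each seam weight $\sqrt\delta$, realized by one relay with two links of weight $2\sqrt\delta$.

Lemma 4 applies, and the core Laplacian has norm at most $\lambda^*+O(\sqrt\delta)$. If the adjacency graph is K-partite with $K\ge3$, so is the core, because each relay can avoid the sets of its two neighbors.

*The tripartite core.* Use regular hexagons with unit weights. Their adjacency graph is the triangular mesh, which is tripartite and has $\lambda^*=9$. For unit sides, $\mathcal A=3\sqrt3/2$ and $\mathcal B=\frac32I$. Thus $\sigma/\lambda^*=\sqrt3/9=\tau_3$.

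*The 4-partite core.* Take the octagon with vertices $(\pm14,\pm5)$ and $(\pm5,\pm12)$. Take also the pentagon with vertices $(\pm5,12)$, $(\pm9,22)$, $(0,29)$, and its reflection in the horizontal axis. The translates of these three polygons by the lattice generated by $(28,0)$ and $(14,34)$ tile the plane. Rows of octagons alternate with rows of pentagons. Each row is a path in the adjacency graph, so this graph is 4-partite. We choose the following weights.

| Segment | Cells separated | Number per period | Weight |
|---|---|---|---|
| $(0,10)$ | two octagons | 1 | 5 |
| $(10,0)$ | octagon and pentagon | 2 | 6 |
| $(\pm9,7)$ | octagon and pentagon | 4 | 7 |
| $(\pm4,10)$ | two pentagons | 2 | 10 |

Then $\mathcal A=952$ and $\mathcal B=\mathrm{diag}(8696/105,\,68)$, so $\sigma>12.685$.

To bound the Laplacian, take the horizontal Fourier transform, with phase $\phi$ per $14$ units, and put $t=\cos\phi$. Let $x,x'$ be the amplitudes of two consecutive rows of octagons. Let $y,y'$ be the amplitudes of the pentagons between them that share horizontal sides with the first and the second row, respectively. Assign half of each octagon row's diagonal term to this strip. The strip's share of the form of $\lambda^*I-L$ is

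$$\sum_\pm\Big[\tfrac12(\lambda^*-60+20t^2)|x_\pm|^2+(\lambda^*-40\pm20t)|y_\pm|^2+2(6\pm14t)\operatorname{Re}(x_\pm\bar y_\pm)\Big],$$

where $x_\pm=(x\pm x')/\sqrt2$ and $y_\pm=(y\pm y')/\sqrt2$.

Take $\lambda^*=65.1$. For $-1\le t\le1$ the diagonal coefficients are positive, and

$$(5.1+20t^2)(25.1+20t)-2(6+14t)^2=(1+t)(400t^2-290t+56)+0.01>0,$$

because the quadratic has negative discriminant. Both brackets are therefore nonnegative. This gives $\sigma/\lambda^*>12.685/65.1>\tau_4$.

### F. Attaching the Stars

Fix one of these cores and put $m_*=\max m_i$. Attach $m_iN+O(1)$ leaves to hub $i$, so that there are exactly $N$ nodes. Give each new link the weight $1/(N\sqrt{m_*})$. The network remains K-partite and embedded in $\Sigma$. The stars increase the norm of the Laplacian by at most $\sqrt{m_*}+O(1/N)$.

Let $x$ be a vector whose hub values, viewed as a function on $M$, are orthogonal to the first $k$ eigenfunctions of $Q$, including the constant. Write $x^TLx=Q_0+Q_1$, where $Q_0$ comes from the core links and $Q_1$ from the leaf links. Then $\sum m_ix_i^2\le Q_0/\beta_k$. Since the core is fixed and connected, the squares of all core values add up to $O(Q_0)$.

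Let $\tilde x$ be obtained from $x$ by giving each leaf the value of its hub. Then

$$|\tilde x|^2\le\big(N/\beta_k+O(1)\big)Q_0,\qquad|x-\tilde x|^2=N\sqrt{m_*}\,Q_1.$$

By the triangle and Cauchy–Schwarz inequalities and the min-max principle,

$$\frac1{\lambda_k}\le\frac N{\beta_k}+N\sqrt{m_*}+O(1).$$

Let $N\to\infty$. Then refine the core, so that $m_*\to0$ and Lemma 4 applies. Finally choose $M$ with $\lambda_k(M)\to\Lambda_k(\Sigma)$. A sufficiently slow diagonal choice keeps the number of core links $o(N)$ and proves Theorem 3. Theorems 1 and 2 follow. ∎

## V. NUMERICAL RESULTS

The table evaluates the asymptotic constants proved above. No simulation is involved.

| Networks | Link weights | Best $N\gamma$ as $N\to\infty$ |
|---|---|---|
| Planar, bipartite | real | $8$ |
| Planar, tripartite | real | $16\pi/(3\sqrt3)\approx9.67$ |
| Planar, unrestricted | real | between $9.79$ and $10.89$ |
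| Projective plane, bipartite | positive | $12$ |
| Torus, bipartite | positive | $8\pi/\sqrt3\approx14.51$ |
| Orientable genus two, bipartite | positive | $16$ |

In the plane, a third set increases the best gap by about 21%. A fourth set adds between 1.2% and 12.5% more. The improvement with the number of sets, observed in [2] for complete K-partite cores, thus persists when the topology is optimized over all planar networks.

## VI. CONCLUSION

We have determined the asymptotically fastest consensus over all bipartite and all tripartite planar networks with real symmetric weights. We have done the same for bipartite networks with positive link weights on every closed surface. In each case a star-mesh hybrid with $N+o(N)$ links is asymptotically optimal.

The constant for unrestricted planar networks is not determined here. The pentagon-octagon core shows that it exceeds the value of the triangular mesh, but we do not claim that this core is optimal. On surfaces other than the sphere, we leave open the exact tripartite constant and the effect of negative weights.
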